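\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\mathrm d}

\begin{document}
\begin{frontmatter}

\title{Super-resolution on every convex body at separation $n\log n/m$,
and recovery of ridge splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a discrete signed measure on a convex body
$K\subset\R^n$ from its moments of total degree at most $m$. Separation is
measured in a Hellinger-type metric attached to $K$, which is equivalent to the
Chebyshev distance when $K$ is an interval. We prove that TV-norm minimization
is exact, and that its penalized version is stable, as soon as the spikes are
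$Cn\log(n+1)/m$ apart. All constants are absolute. Conversely, on every $K$,
no method can recover all measures of separation $n/(22(m+n))$. For $m\geq n$
this determines the resolution limit of every convex body up to a factor
$O(\log(n+1))$. The main tool is a Jackson theorem with constant
$Cn\log(n+1)$ on all convex bodies. As an application, a ridge spline of degree
$k$ on the unit ball (a shallow ReLU network if $k=1$) is recovered exactly,
without boundary conditions, from its noiseless orthogonal projection of degree
$O((n\log(n+1)+k)/\delta)$. Here the knot hyperplanes must be $\delta$-separated
from each other and from tangency to the boundary, and the projection uses the
uniform weight in even dimension and the Chebyshev weight in odd dimension.
\end{abstract}

\begin{keyword}
Super-resolution \sep Algebraic polynomials \sep Convex bodies \sep
Jackson theorem \sep Ridge splines \sep $\ell_1$-minimization
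\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Non-uniform spline recovery in several variables}

De Castro and Mijoule \cite{dCM} showed how to locate the knots of a univariate
spline from a noisy polynomial approximation and the boundary values of the
spline. A derivative of the spline is a sum of spikes, and the data give its
first polynomial moments. They recover these spikes by TV-norm regularization
when the angles $\arccos t_j$ of the knots are $5\pi/m$ apart and stay away
from the edges.

Their motivations, spectral methods and shape optimization among them, are
mostly multivariate. Their proof, however, rests on the substitution
$t=\cos\theta$, which turns algebraic polynomials into trigonometric ones. A
general domain has no such substitution. This paper identifies the separation
condition that replaces theirs on an arbitrary convex body, and finds its size
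up to a logarithm of the dimension. We then apply the result to multivariate
splines whose knots are hyperplanes.

\subsection{Sparse spikes deconvolution on convex bodies}

Section \ref{sec:model} attaches an affine invariant metric $d$ to each convex
body $K\subset\R^n$. Call resolution limit the infimum $\delta^\star(K,m)$ of
the numbers $\delta$ such that TV-norm minimization recovers every
$\delta$-separated signed measure from its moments of degree at most $m$.
Theorems \ref{thm:main} and \ref{thm:converse} give
\begin{equation}\label{eq:limit}
\frac{n}{22(m+n)}\leq\delta^\star(K,m)\leq C\,\frac{n\log(n+1)}{m}
\end{equation}
for every $K$, $n$ and $m$, with an absolute constant $C$. The lower bound
applies to any recovery method. The upper bound requires no regularity of
$\partial K$, no bound on the number of spikes, and no distance between the
spikes and $\partial K$. It comes with noise bounds whose constants are also
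absolute.

The core of the proof is a Jackson theorem with the same dependence on the
dimension (Theorem \ref{thm:jackson}). We do not write down a kernel on $K$.
We build instead a random procedure that locates an unknown point $x\in K$
scale by scale, and whose transition probabilities are polynomials in $x$. At
each scale, a ball of $(K,d)$ is compared with a ball of a normed space, and
plane waves of that space are simulated by polynomials bounded on all of $K$.

We do not know whether the logarithm in \eqref{eq:limit} is needed. Our
absolute constants are large, so for $n=1$ the explicit constant of \cite{dCM}
is much better. We make no claim on the cost of solving the convex programs.

\subsection{Previous works}

Dual certificates for TV-norm minimization appear in \cite{dCG,CFG}. Our
passage from certificates to noise bounds follows \cite{AdCG,FG,dCM}.
Separation conditions are known on the torus \cite{CFG}, on the interval and
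the square \cite{BDF1,dCM}, and on the two-dimensional sphere \cite{BDF2}. For
general semi-algebraic domains, \cite{dCGHL} gives a semidefinite hierarchy
that computes the minimizer, and \cite{GHJV} studies the recovery of positive
measures. The framework of \cite{PKP} measures separation in a Fisher metric,
under hypotheses on a kernel that must be checked in each model.

The geometry of polynomials on general convex bodies goes back to Dubiner
\cite{Dub}; see also Totik \cite{Tot} for Jackson-type theorems. The closest
work to ours is that of Dai and Prymak \cite{DP}. They use a metric built from
the square root of one affine function at a time, and construct fast decreasing
polynomials on every convex body. Interpolation at a separation $C(n)/m$ can be
extracted from their results, but the growth of $C(n)$ is not tracked. A linear
dependence on the dimension was known in Euclidean settings, for Jackson's
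theorem on balls and spheres \cite{NS} and for band-limited interpolation
\cite{OU}. We know of no earlier bound polynomial in $n$ that holds on all
convex bodies in a metric of this type.

Several ingredients come from other fields. The metric $d$ is the analogue for
convex bodies of the statistical distance of Wootters \cite{Woo}. The Fourier
sampling step in Appendix \ref{app:jackson} is modelled on Jordan's quantum
gradient algorithm \cite{Jor} and its use in mean estimation \cite{CHJ}. Lemma
\ref{lem:wave} was suggested by the query bounds of \cite{Bel,KO}. No result on
quantum computation is used. Our logarithm comes only from the $MM^*$ estimate
\cite{FTJ,Pis}, as it does in Banaszczyk's transference theorem \cite{Ban}; see
\cite{Biz} for recent progress on that estimate.

Ridge splines and their TV-norm are studied in \cite{PN}. Dual certificates for
ReLU networks appear in \cite{ZG}, for Gaussian inputs and teachers without
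biases, and in \cite{DBC}, for finite samples.

\section{General model and notation}\label{sec:model}

Let $K\subset\R^n$ be compact and convex with nonempty interior. Denote by
$\cP_m$ the real polynomials of total degree at most $m$. The letters $C,c$
stand for positive absolute constants, which may change from line to line.

Let $\cA$ be the cone of affine functions that are nonnegative on $K$, and
write $\ell'$ for the linear part of $\ell\in\cA$. A \emph{partition} is a
finite family $(\ell_i)$ in $\cA$ with $\sum_i\ell_i=1$. We equip $K$ with the
metric
\[
d(x,y)=\sup_{(\ell_i)}\Big[\sum_i\big(\sqrt{\ell_i(x)}-\sqrt{\ell_i(y)}\big)^2\Big]^{1/2}\leq\sqrt2\,,
\]
the supremum being over all partitions. On a simplex, every partition is the
image of the barycentric coordinates under a Markov kernel, so $d$ is the
Hellinger distance. In particular, on $[-1,1]$,
\[
d(x,y)=2\sin\big(|\arccos x-\arccos y|/4\big)\,.
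\]
If $\ell$ is affine and $0\leq\ell\leq1$ on $K$, the partition $(\ell,1-\ell)$
gives
\begin{equation}\label{eq:binary}
d(x,y)\geq\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|\,.
\end{equation}
The norm with unit ball $K-K$ is the maximum of $\ell'$ over such $\ell$. With
the inequality $(\sqrt a-\sqrt b)^2\leq|a-b|$, this yields
\begin{equation}\label{eq:gauge}
\tfrac12\|x-y\|_{K-K}\leq d(x,y)\leq\big(2\|x-y\|_{K-K}\big)^{1/2}\,.
\end{equation}

The target is $\mu_0=\sum_{j=1}^sa_j\delta_{t_j}$, with $a_j\neq0$ and support
$\mathbf T=\{t_1,\dots,t_s\}\subset K$. Let $(\varphi_i)$ be a basis of $\cP_m$
that is orthonormal for some probability measure on $K$. Put
$\mathbf c(\mu)=(\int\varphi_i\,\dd\mu)_i$. We observe
\[
\mathbf y=\mathbf c(\mu_0)+\mathbf e\,,
\]
and we may know a set $I_0$, possibly empty, of indices at which $e_i=0$.

\subsection{An L1-minimization procedure}

We use the estimator of \cite{dCM}. For $\lambda>0$, let $\hat\mu$ be any
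solution of
\begin{equation}\label{eq:blasso}
\min_\mu\ \tfrac12\|\mathbf c(\mu)-\mathbf y\|_2^2+\lambda\|\mu\|_{TV}
\quad\text{subject to}\quad c_i(\mu)=y_i\ \ (i\in I_0)\,,
\end{equation}
where $\mu$ ranges over the finite signed measures on $K$.

\subsection{Contribution}

\begin{defn}[Separation]
The set $\mathbf T$ is $\delta$-separated if $d(t_i,t_j)\geq\delta$ for
$i\neq j$. In this case the balls $B_j=\{x\in K:d(x,t_j)<\delta/2\}$ are
disjoint. Let $\kappa_j=2$ if $d(t_j,\partial K)\geq\delta$ and $\kappa_j=4$
otherwise. Set
\[
\omega(x)=\big(2d(x,t_j)/\delta\big)^{\kappa_j}\ \text{ on }B_j\,,\qquad
\omega(x)=1\ \text{ outside }\textstyle\bigcup_jB_j\,.
\]
\end{defn}

\begin{thm}\label{thm:main}
There are absolute constants $C_0,c_1$ with the following property. Let
$0<\delta\leq1$, let $\mathbf T$ be $\delta$-separated, and assume
\begin{equation}\label{eq:sep}
m\geq C_0\,\frac{n\log(n+1)}{\delta}\,.
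\end{equation}
Then $\mu_0$ is the only measure of minimal TV-norm with moments
$\mathbf c(\mu_0)$. If $\lambda\geq\|\mathbf e\|_2$, every solution of
\eqref{eq:blasso} satisfies:
\begin{enumerate}[(i)]
\item Global control: $\int\omega\,\dd|\hat\mu|\leq c_1\lambda$.
\item Local control: $\sum_{j=1}^s|a_j-\hat\mu(B_j)|\leq10\lambda$.
\item Large spike localization: if $|a_j|>10\lambda$, the support of $\hat\mu$
contains a point $\hat t$ with
\[
d(\hat t,t_j)\leq\frac\delta2\Big[\frac{c_1\lambda}{|a_j|-10\lambda}\Big]^{1/\kappa_j}.
\]
\end{enumerate}
\end{thm}

If $M$ moments carry independent $\mathcal N(0,\sigma^2)$ errors, the choice
$\lambda=\sigma(\sqrt M+\sqrt{2u})$ is valid with probability at least
$1-e^{-u}$.

The next result shows that \eqref{eq:sep} is optimal up to the logarithm on each
body. It also shows that nowhere in $K$ can a dual certificate take opposite
signs at a distance less than $1/(2m)$.

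\begin{thm}\label{thm:converse}
Let $K\subset\R^n$ be any convex body and $m\geq1$.
\begin{enumerate}[(i)]
\item There are two probability measures with the same moments up to degree
$m$, whose supports are disjoint and have an $n/(22(m+n))$-separated union.
\item For $p\in\cP_m$ and $x,y\in K$, we have
$|p(x)-p(y)|\leq4m\,d(x,y)\max_K|p|$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:main} rests on the following statement, which is proved in
Appendix \ref{app:jackson}.

\begin{thm}[Jackson theorem]\label{thm:jackson}
For every convex body $K\subset\R^n$ and every $m\geq1$, there are a finite set
$Z\subset K$ and polynomials $\pi_z\in\cP_m$, $z\in Z$, nonnegative on $K$ and
with sum $1$, such that
\[
\forall x\in K,\qquad\sum_{z\in Z}\pi_z(x)\,d(x,z)^2\leq\Big(\frac{Cn\log(n+1)}m\Big)^2.
\]
\end{thm}

\begin{rem}
If $f$ is $1$-Lipschitz for $d$, the polynomial $\sum_zf(z)\pi_z$ is therefore
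within $Cn\log(n+1)/m$ of $f$ on $K$. Two probability measures with the same
moments up to degree $m$ have the same image under the kernel $\pi$, so their
$2$-Wasserstein distance for $d$ is at most $2Cn\log(n+1)/m$. By Theorem
\ref{thm:converse}(i), neither bound can be lowered below $cn/(m+n)$ on any $K$.
\end{rem}

We need two lemmas. The first one is proved in Appendix \ref{app:isolation}.

\begin{lem}\label{lem:isolation}
Let $y\in K$ and $0<\varepsilon\leq1/2$. Put $\kappa=2$ if
$d(y,\partial K)\geq2\varepsilon$ and $\kappa=4$ otherwise. There is a
polynomial $r$ of degree at most $Cn\log(n+1)/\varepsilon$ such that
$0\leq r\leq1$ on $K$, $r(y)=0$, and
$r(x)\geq c\,(d(x,y)/\varepsilon)^\kappa$ whenever $d(x,y)\leq\varepsilon$.
\end{lem}

\begin{lem}[Dual certificates]\label{lem:certificate}
Under the assumptions of Theorem \ref{thm:main}, there are
$Q_1,\dots,Q_s\in\cP_m$, nonnegative on $K$, with $Q_j(t_i)=\mathbf 1_{i=j}$,
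such that $\Omega:=1-\sum_jQ_j$ satisfies on $K$
\[
\Omega\geq c\,\omega\qquad\text{and}\qquad\sum_j|Q_j-\mathbf 1_{B_j}|\leq3\,\Omega\,.
\]
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:jackson} with a degree $Cn\log(n+1)/\delta$ for which
its right-hand side is at most $(\delta/100)^2$. Let $p_j$ be the sum of the
$\pi_z$ with $d(z,t_j)<\delta/4$, and let $\eta=1/625$. Then $p_j\geq0$ and
$\sum_jp_j\leq1$ on $K$. Markov's inequality gives
\[
p_j(t_j)\geq1-\eta\,,\qquad\sum_{j:\,x\notin B_j}p_j(x)\leq\eta\quad(x\in K)\,.
\]
So the matrix $M=(p_j(t_i))_{i,j}$ satisfies
$\|M-I\|_{\infty\to\infty}\leq2\eta$, and hence
$\|M^{-1}-I\|_{\infty\to\infty}\leq3\eta$. The polynomials
$L_j=\sum_i(M^{-1})_{ij}\,p_i$ satisfy $L_j(t_i)=\mathbf 1_{i=j}$ and
$\sum_j|L_j-p_j|\leq3\eta$ on $K$. In particular $A:=\sum_jL_j^2\leq2$ on $K$,
and $|L_j|\leq4\eta$ on $K\setminus B_j$.

Let $r_j$ be given by Lemma \ref{lem:isolation} with $y=t_j$ and
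$\varepsilon=\delta/2$. Set
\[
q_j=L_j^2\,(2-A)(1-r_j)\,,\qquad Q_j=q_j^2\,.
\]
These polynomials have degree at most $m$ if $C_0$ is large, and
$q_j(t_i)=\mathbf 1_{i=j}$. On $K$ we have $q_j\geq0$ and
$\sum_jq_j\leq A(2-A)\leq1$. Moreover $q_j\leq1-r_j$ on $B_j$ and $q_j\leq1/2$
off $B_j$. Hence
\[
\sum_jQ_j\leq\max_jq_j\leq1-c\,\omega\,.
\]
Outside all the balls, $\sum_jQ_j\leq1/2\leq\Omega$. On $B_j$, the sum
$S=\sum_{i\neq j}Q_i$ is at most $(1-q_j)/2$, so $\Omega\geq1-q_j-S\geq S$.
There $\sum_i|Q_i-\mathbf 1_{B_i}|=\Omega+2S\leq3\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $q=\sum_j\operatorname{sgn}(a_j)Q_j=\sum_i\beta_i\varphi_i$. Since
$|q|\leq1-\Omega$ on $K$, we have $\|\beta\|_2\leq1$. For any measure $\mu$,
\begin{equation}\label{eq:bregman}
\|\mu\|_{TV}-\|\mu_0\|_{TV}\geq\int\Omega\,\dd|\mu|+\langle\beta,\mathbf c(\mu-\mu_0)\rangle\,.
\end{equation}
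Suppose that $\mu$ has the moments of $\mu_0$ and no larger norm. Then $\mu$ is
carried by $\{\Omega=0\}=\mathbf T$. Testing against $Q_j$ gives $\mu=\mu_0$.

Now put $\mathbf z=\mathbf c(\hat\mu-\mu_0)$. Comparing $\hat\mu$ with the
feasible point $\mu_0$ and using \eqref{eq:bregman}, we get
\[
\tfrac12\|\mathbf z\|_2^2+\lambda\int\Omega\,\dd|\hat\mu|
\leq\langle\mathbf z,\mathbf e-\lambda\beta\rangle\leq2\lambda\|\mathbf z\|_2\,.
\]
Thus $\|\mathbf z\|_2\leq4\lambda$ and $\int\Omega\,\dd|\hat\mu|\leq2\lambda$,
which gives (i). Every sum $\sum_j\pm Q_j$ is bounded by $1$ on $K$, so
\[
\sum_j\Big|a_j-\int Q_j\,\dd\hat\mu\Big|\leq\|\mathbf z\|_2\leq4\lambda\,.
\]
Replacing $Q_j$ by $\mathbf 1_{B_j}$ costs at most
$3\int\Omega\,\dd|\hat\mu|\leq6\lambda$, which gives (ii). Finally
$|\hat\mu|(B_j)\geq|a_j|-10\lambda$. By (i), some support point in $B_j$ then has
$\omega\leq c_1\lambda/(|a_j|-10\lambda)$. This is (iii).
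\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(i) Let $\delta=n/(22(m+n))$. Take a maximal subset of $K$ that is
$2\delta$-separated for $\|\cdot\|_{K-K}$. It is $\delta$-separated for $d$ by
\eqref{eq:gauge}. The translates of $2\delta(K-K)$ by its points cover $K$, and
$\operatorname{vol}(K-K)\leq4^n\operatorname{vol}K$ by \cite{RS}. So its
cardinality is at least
\[
(8\delta)^{-n}>\big(e(m+n)/n\big)^n\geq\dim\cP_m\,.
\]
It therefore carries a nonzero measure that annihilates $\cP_m$. Normalize the
positive and negative parts of this measure.

(ii) We use an inscribed ellipse, as in \cite{Sar}. Let $\theta=d(x,y)>0$,
$o=(x+y)/2$ and $v=(x-y)/2$. For $\ell\in\cA$ put
\[
G(\ell)=\sup\Big\{\sum_i\frac{\ell_i'(v)^2}{\ell_i(o)}\ :\ \ell_i\in\cA,\ \sum_i\ell_i=\ell\Big\}\,,
\]
with $0/0=0$. Each term is at most $(\sqrt{\ell_i(x)}-\sqrt{\ell_i(y)})^2$, so
$G(1)\leq\theta^2$. The function $G$ is nonnegative, concave and positively
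homogeneous, and $1$ is interior to $\cA$. Hence $G$ has a linear majorant that
agrees with it at $1$. This majorant is nonnegative on $\cA$, so it equals
$\ell\mapsto G(1)\ell(a)$ for some $a\in K$. Consequently
$\ell'(v)^2\leq\theta^2\ell(o)\ell(a)$ for all $\ell\in\cA$. It follows that
\[
\gamma(u)=o\cos^2u+a\sin^2u+(2v/\theta)\sin u\cos u
\]
lies in $K$ for all real $u$. Let $u_0=\arctan(\theta/2)$. Then
\[
\gamma(u_0)=x\cos^2u_0+a\sin^2u_0\,,\qquad\gamma(-u_0)=y\cos^2u_0+a\sin^2u_0\,.
\]
Along $\gamma$, and along the segments $x\cos^2u+a\sin^2u$ and
$y\cos^2u+a\sin^2u$, the function $p$ is a trigonometric polynomial of degree
$2m$ in $u$. Three arcs of total parameter length $4u_0\leq2\theta$ join $x$ to
$y$. Bernstein's inequality concludes.
\end{proof}

\section{Non-uniform spline reconstruction}

\subsection{Notations}

Let $n\geq2$, let $\B$ be the Euclidean unit ball, and let
$\mathcal H=S^{n-1}\times[-1,1]$. A ridge spline of degree $k\geq0$ is a
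function
\[
f(x)=p_0(x)+\sum_{j=1}^sa_j\,(w_j\cdot x-b_j)_+^k\,,\qquad
p_0\in\cP_k\,,\quad t_j=(w_j,b_j)\in\mathcal H\,,\quad a_j\neq0\,.
\]
Its knots are the hyperplanes $\{w_j\cdot x=b_j\}$, which we assume distinct.
They may cut $\B$ into arbitrarily small cells.

The points $t$ and $-t$ of $\mathcal H$ describe the same hyperplane. We
therefore work in the space $\mathcal M_k$ of measures on $\mathcal H$ with
$\mu(-E)=(-1)^{k+1}\mu(E)$, and we put
\[
f_\mu(x)=\int(w\cdot x-b)_+^k\,\dd\mu(w,b)\,.
\]
Since $u_+^k=(-1)^{k+1}(-u)_+^k+u^k$, we have $f-f_{\mu_0}\in\cP_k$ for
\[
\mu_0=\sum_j\frac{a_j}2\big(\delta_{t_j}+(-1)^{k+1}\delta_{-t_j}\big)\,.
\]

Let $\alpha=0$ if $n$ is even and $\alpha=-1/2$ if $n$ is odd. Let $\Pi_m$ be the
orthogonal projection onto $\cP_m$ for the weight $\varpi(x)=(1-|x|^2)^\alpha$
on $\B$. The number $\gamma=\alpha+(n-1)/2$ is a positive half-integer. The
weighted Radon transform is
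$\mathcal Rp(w,b)=\int_{\B\cap\{w\cdot x=b\}}p\,\varpi$. Its range on
polynomials is classical, and we recall the argument.

\begin{lem}\label{lem:radon}
Let $(C_i)$ be the orthogonal polynomials for the weight $(1-b^2)^\gamma$. Then
$\mathcal R$ maps $\cP_m$ onto the space of functions
\[
(1-b^2)^\gamma\sum_{i=0}^mC_i(b)\,h_i(w)\,,\qquad
h_i\text{ a homogeneous polynomial of degree }i\,.
\]
If $h_0=\dots=h_k=0$, the preimage is orthogonal to $\cP_k$.
\end{lem}

\begin{proof}
Write $x=bw+\sqrt{1-b^2}\,z$ with $z\perp w$. Terms odd in $z$ integrate to
zero, so $\mathcal Rp$ is $(1-b^2)^\gamma$ times a polynomial of degree at most
$m$ in $b$. Its coefficient $h_i(w)$ is a nonzero multiple of
$\int p(x)C_i(w\cdot x)\varpi\,\dd x$. This is a polynomial of degree at most
$i$ with the parity of $i$, so it agrees on the sphere with a homogeneous
polynomial of degree $i$. The functions $C_i(w\cdot x)$, $i\leq k$, span
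$\cP_k$, which gives the last claim. The same fact with $k=m$ shows that
$\mathcal R$ is injective on $\cP_m$. Both spaces have the same dimension.
\end{proof}

\subsection{Procedure and main theorem}

Given $\Pi_mf$, consider the program
\begin{equation}\label{eq:ridge}
\min_{\mu\in\mathcal M_k,\ p_1\in\cP_k}\|\mu\|_{TV}\quad\text{subject to}\quad
\Pi_m(f_\mu+p_1)=\Pi_mf\,.
\end{equation}
It uses no boundary values. For $k=1$ the objective is the path norm of a ReLU
network with a free affine part \cite{PN}.

\begin{thm}\label{thm:ridge}
Let $0<\delta\leq1$. Assume that any two distinct points $(w,b),(w',b')$ of
$\mathbf T=\{\pm t_1,\dots,\pm t_s\}$ satisfy
\begin{equation}\label{eq:ridgesep}
|w-w'|+|\arccos b-\arccos b'|\geq\delta\,,\qquad\delta\leq\arccos b\leq\pi-\delta\,.
\end{equation}
If $m\geq C(n\log(n+1)+k)/\delta$, then \eqref{eq:ridge} has a unique solution,
for which $\mu=\mu_0$ and $f_\mu+p_1=f$. Conversely, for every $m\geq1$, some
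nonzero ridge spline of degree $k$ satisfies \eqref{eq:ridgesep} with
$\delta=n/(6(m+n))$ and has $\Pi_mf=0$.
\end{thm}

\begin{proof}
The data do not determine the polynomial moments of $\mu$, because the range in
Lemma \ref{lem:radon} is too small. We move the certificates into this range by
multiplying them by an oscillating factor.

\emph{Envelopes.} View $\mathcal H$ as a subset of the convex body
$\B\times[-1,1]$. By \eqref{eq:binary}, the distance between two points of
$\mathcal H$ is at least $|w-w'|/2$. It is also at least their distance in
$[-1,1]$. So $\mathbf T$ is $\delta/5$-separated. Lemma \ref{lem:certificate}
gives polynomials $Q_t$, $t\in\mathbf T$, of degree at most
$D\leq Cn\log(n+1)/\delta$.

\emph{Oscillating factors.} Fix $t=(w_t,\cos\theta_t)\in\mathbf T$ with
$\theta_t\in[\delta,\pi-\delta]$. The four points $e^{\pm i\theta_t},\pm1$ are
$\delta/4$-separated in the unit disc. Let $Q_\pm$ be the polynomials of Lemma
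\ref{lem:certificate} attached to $e^{\pm i\theta_t}$, and put
$\chi(\theta)=\frac12(Q_+(e^{i\theta})+Q_-(e^{-i\theta}))$. This is a
nonnegative trigonometric polynomial of degree at most $D_1\leq C/\delta$. It
satisfies $\chi(\theta)+\chi(-\theta)\leq1$ and $\chi(\theta_t)=1$, and it
vanishes at $0$, $\pi$ and $-\theta_t$.

Let $N=2(\gamma+k+1)$, which is an odd integer, and $M=ND_1+2D+2$. Set
\[
s_t(\theta)=\chi(\theta)^N\cos M(\theta-\theta_t)-\chi(-\theta)^N\cos M(\theta+\theta_t)\,.
\]
Then $|s_t|\leq1$ and $s_t(\theta_t)=1$. The function $s_t$ is odd, vanishes to
order at least $N$ at $0$ and $\pi$, and has no frequency below $2D+2$. With
$b=\cos\theta$ and $\theta\in[0,\pi]$, the product $q_t=Q_ts_t$ thus has two
properties.
\begin{enumerate}[(a)]
\item It equals $(1-b^2)^{\gamma+k+1}$ times a polynomial of degree at most $D$
in $w$ and at most $D+M+ND_1$ in $b$.
\item $\int_{-1}^1q_t(w,b)\,b^i\,\dd b=0$ for $i\leq D$. Indeed,
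$Q_t\cos^i\theta\sin\theta$ is an odd trigonometric polynomial of degree at most
$2D+1$, so it is orthogonal to $s_t$ on $[0,\pi]$.
\end{enumerate}

\emph{The data determine $\int q_t\,\dd\mu$.} Let
$\tilde q(w,b)=\frac12(q_t(w,b)+(-1)^{k+1}q_t(-w,-b))$. It satisfies (a) and
(b), and it has the same integral as $q_t$ against any $\mu\in\mathcal M_k$. Put
\[
g=\frac{(-1)^{k+1}}{k!}\,\partial_b^{k+1}\tilde q\,.
\]
Then $g(-w,-b)=g(w,b)$. Moreover $g=(1-b^2)^\gamma\sum_{i\leq m}C_i(b)h_i(w)$ if
the constant in the theorem is large enough. Integration by parts and (b) show
that $h_i=0$ for $i\leq D+k+1$. For larger $i$, the function $h_i$ is a
polynomial of degree at most $D$ with the parity of $i$ on the sphere. It
therefore agrees there with a homogeneous polynomial of degree $i$.

By Lemma \ref{lem:radon}, $g=\mathcal Rp$ for some $p\in\cP_m$ orthogonal to
$\cP_k$. Taylor's formula at $b=1$ gives
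\[
\tilde q(w,b)=\int_b^1(u-b)^kg(w,u)\,\dd u=\int_\B(w\cdot x-b)_+^k\,p\,\varpi\,\dd x\,.
\]
Hence $\int q_t\,\dd\mu=\int_\B(\Pi_mf)\,p\,\varpi$ for every feasible $\mu$.

\emph{Conclusion.} The function
$\sum_t\operatorname{sgn}\mu_0(\{t\})\,q_t$ interpolates the signs of $\mu_0$.
Its modulus is at most $\sum_tQ_t$, which is less than $1$ off $\mathbf T$. So a
feasible $\mu$ with $\|\mu\|_{TV}\leq\|\mu_0\|_{TV}$ is carried by $\mathbf T$.
Testing against $q_t$ gives $\mu=\mu_0$, and the constraint then fixes $p_1$.

For the converse, take a $\delta$-separated family of at least $(2\delta)^{-n}$
points $(w',b)$ in the Euclidean ball of radius $1/2$ of $\R^{n-1}\times\R$. Put
$w=(w',\sqrt{1-|w'|^2})$. The resulting knots satisfy \eqref{eq:ridgesep}, and
there are more of them than $\dim\cP_m$. Their truncated powers are linearly
independent, and some nontrivial combination of them has zero projection.
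\end{proof}

\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{Local norms}

Let $y\in K$ and $0<\varepsilon\leq2$. A partition $(\ell_i)$ together with real
numbers $(\phi_i)$ is called \emph{admissible} at $y$ if
\[
\max_i|\phi_i|\leq1/\varepsilon\qquad\text{and}\qquad\sum_i\phi_i^2\,\ell_i(y)\leq1\,.
\]
Let $\mathcal T$ be the set of the linear forms
$\varepsilon^{-1}\sum_i\phi_i\ell_i'$ that arise in this way. It is bounded and
symmetric, and it spans the dual space. It is also convex, since the families
$(\theta\ell_i)$ and $((1-\theta)\tilde\ell_j)$ together form a partition. So
\[
\|v\|_{y,\varepsilon}=\sup_{\xi\in\mathcal T}\xi(v)
\]
is a norm, and $\mathcal T$ contains the open unit ball of the dual norm.

\begin{lem}\label{lem:norm}
Let $x\in K$ and $\rho=d(x,y)/\varepsilon$.
\begin{enumerate}[(i)]
\item $\min(\rho,\rho^2)\leq\|x-y\|_{y,\varepsilon}\leq2\rho+\rho^2$.
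\item If $d(y,\partial K)\geq2\varepsilon$, then $\|x-y\|_{y,\varepsilon}\geq\rho$.
\item If $\rho\leq1$, then $\sum_i\phi_i^2\ell_i(x)\leq4$ for every family
admissible at $y$, and $\|\cdot\|_{x,\varepsilon}\leq2\|\cdot\|_{y,\varepsilon}$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $x\neq y$. For a partition, write $p_i=\ell_i(x)$, $q_i=\ell_i(y)$,
$\Delta_i=\sqrt{p_i}-\sqrt{q_i}$ and $d=d(x,y)$.

(i) Since $p_i-q_i=2\sqrt{q_i}\Delta_i+\Delta_i^2$, the Cauchy--Schwarz
inequality gives the upper bound. For the lower bound take
\[
\phi_i=\operatorname{sgn}(\Delta_i)\min\Big\{\frac{|\Delta_i|}{d\sqrt{q_i}},\frac1\varepsilon\Big\}\,,
\]
with $\phi_i=0$ if $\Delta_i=0$. This family is admissible. As
$\sqrt{p_i}+\sqrt{q_i}\geq\max(\sqrt{q_i},|\Delta_i|)$, we get
$\phi_i(p_i-q_i)\geq\Delta_i^2\min(1/d,1/\varepsilon)$. Sum over $i$ and take the
supremum over partitions.

(ii) Let $\ell\in\cA$ be nonconstant, with maximum $1$ on $K$ attained at $a$.
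Write $y=(1-\theta)z+\theta a$ with $z\in\partial K$. Then $\theta\leq\ell(y)$,
and \eqref{eq:gauge} gives $4\varepsilon^2\leq d(y,z)^2\leq2\theta$. Thus
$q_i\geq\varepsilon^2\max_K\ell_i$ for every nonconstant $\ell_i$. By
\eqref{eq:binary}, $|\Delta_i|\leq d\sqrt{q_i}/\varepsilon$. The minimum defining
$\phi_i$ is then its first term, so $\phi_i(p_i-q_i)\geq\Delta_i^2/d$.

(iii) The numbers $(\sum\phi_i^2p_i)^{1/2}$ and $(\sum\phi_i^2q_i)^{1/2}$ differ
by at most $\rho\leq1$. This gives the first claim. It also shows that if
$(\phi_i)$ is admissible at $x$, then $(\phi_i/2)$ is admissible at $y$.
\end{proof}

\section{Polynomial simulation of plane waves}

We use Favard's inequality \cite[Ch.~7]{DL}. A complex $2\pi$-periodic function
$h$ of class $C^r$ is within $\pi\|h^{(r)}\|_\infty L^{-r}$ of a trigonometric
polynomial of degree $L$.

\begin{lem}\label{lem:sphere}
Let $F$ be continuous on the sphere $S^{2n+1}\subset\R^{2n+2}$, and let
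$0<\varepsilon\leq2$. Assume that for all orthonormal $u,u'$, the function
$\theta\mapsto F(u\cos\theta+u'\sin\theta)$ extends holomorphically to
$|\operatorname{Im}\theta|<\varepsilon$, with modulus at most $\Lambda$. Then for
every integer $r\geq n$ there is a polynomial $Q$ of degree at most
$Cr/\varepsilon$ with $|F-Q|\leq C^n\Lambda\,3^{-r}$ on the sphere. If $F$ is
even in each coordinate, so is $Q$.
\end{lem}

\begin{proof}
Let $L=\lceil3r/\varepsilon\rceil\geq n$. By Cauchy's and Favard's inequalities,
$F$ is within $\pi\Lambda3^{-r}$ of a trigonometric polynomial of degree $L$ on
each great circle.

Put $\lambda_j=2\lceil2L/n\rceil(n+j)$ for $j=1,\dots,n$. These are even
integers in $[4L,12L]$. Let
$c_j=\prod_{i\neq j}\lambda_i^2/(\lambda_i^2-\lambda_j^2)$ be the Lagrange
weights for evaluation at $0$ from the nodes $\lambda_j^2$. Then
\[
|c_j|\leq\frac{(2n)^{n-1}}{(j-1)!\,(n-j)!}\,,\qquad\sum_j|c_j|\leq(4e)^n\,.
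\]
The function $1-\sum_jc_j\cos\lambda_j\theta$ vanishes to order $2n$ at $0$ and
at $\pi$. Let $G$ be its product with the de la Vall\'ee Poussin kernel that
reproduces degree $L$ and has degree less than $2L$. Then $G$ is even, of degree
at most $14L$, and $\|G\|_1\leq C^n$. Since $\lambda_j\geq4L$, we have
$\frac1{2\pi}\int hG=h(0)$ for every trigonometric polynomial $h$ of degree $L$.
Finally, $G(\theta)=H(\cos\theta)\sin^{2n}\theta$ for some polynomial $H$.

Let $Q(u)$ be the average, over unit vectors $u'\perp u$, of
\[
\frac1{2\pi}\int_{-\pi}^\pi F(u\cos\theta+u'\sin\theta)\,G(\theta)\,\dd\theta\,.
\]
Then $|Q-F|\leq(1+\|G\|_1)\pi\Lambda3^{-r}$. In polar coordinates around $u$,
the surface measure has density $\sin^{2n}\theta$. So $Q(u)$ is a constant
multiple of $\int_{S^{2n+1}}F(v)H(u\cdot v)\,\dd v$. This is a polynomial in $u$
of degree at most $14L$, and it inherits the symmetries of $F$.
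\end{proof}

\begin{lem}\label{lem:wave}
Let $y\in K$, $0<\varepsilon\leq2$, $\xi\in\mathcal T$ and $R\geq n$. Let $f$ be
entire with $|f(\zeta)|\leq e^{R|\operatorname{Im}\zeta|}$. There are a function
$w:K\to[0,1]$ and a complex polynomial $P$ of degree at most $CR/\varepsilon$
such that
\[
\big|P(x)-w(x)f(\xi(x-y))\big|\leq e^{-R}\ \text{ on }K\,,\qquad
w(x)\geq1-e^{-R}\ \text{ if }d(x,y)\leq\varepsilon\,.
\]
\end{lem}

\begin{proof}
Write $\xi=\varepsilon^{-1}\sum_i\phi_i\ell_i'$ with an admissible family. The
vectors $(\ell_i,\phi_i\ell_i',\phi_i^2\ell_i(y))$ lie in a space of dimension
$2n+2$. By Carath\'eodory's theorem for cones, their sum is a nonnegative
combination of $2n+2$ of them. After rescaling the $\ell_i$, we may therefore
assume that the partition has $2n+2$ members, some possibly zero.

Define the entire function
$\Phi(\zeta)=\sqrt{R/\pi}\int_{-1}^5e^{-R(\zeta-u)^2}\dd u$. On the real line
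$0\leq\Phi\leq1$, and $\Phi\geq1-e^{-R}$ on $[0,4]$. In the complex plane,
\[
|\Phi(\zeta)|\leq\exp\big[R(\operatorname{Im}\zeta)^2-R(\operatorname{Re}\zeta-5)_+^2\big]\,.
\]
For $u\in\mathbb C^{2n+2}$ put
\[
U=\sum_i\phi_i(u_i^2-\ell_i(y))\,,\qquad V=\sum_i\phi_i^2u_i^2\,,\qquad
F(u)=f(U/\varepsilon)\,\Phi(V)\,.
\]
Consider a point of a complexified great circle with
$|\operatorname{Im}\theta|\leq\varepsilon$. It has the form $u=a+ib$ with $a,b$
real and $|b|\leq\sinh\varepsilon\leq2\varepsilon$. Hence
$\sum_i\phi_i^2b_i^2\leq4$. With $A=(\sum_i\phi_i^2a_i^2)^{1/2}$ we obtain
\[
|\operatorname{Im}U|\leq4\varepsilon A\,,\qquad|\operatorname{Im}V|\leq4A\,,\qquad
\operatorname{Re}V\geq A^2-4\,.
\]
Therefore
\[
\log|F(u)|\leq R\big[4A+16A^2-(A^2-9)_+^2\big]\leq CR\,.
\]
Apply Lemma \ref{lem:sphere} with $r$ a large multiple of $R$. As $n\leq R$, it
approximates $F$ on the real sphere within $e^{-R}$ by a polynomial in
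$u_1^2,\dots,u_{2n+2}^2$ of degree at most $CR/\varepsilon$.

Now substitute $u_i^2=\ell_i(x)$. Then $U/\varepsilon=\xi(x-y)$, and we take
$w(x)=\Phi(V)$. If $d(x,y)\leq\varepsilon$, then $V\in[0,4]$ by Lemma
\ref{lem:norm}(iii).
\end{proof}

\section{Proof of Theorem \ref{thm:jackson}}\label{app:jackson}

\subsection*{Gaussian coordinates}

We use the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier
\cite{FTJ,Pis}. For every norm $\|\cdot\|$ on $\R^n$, with dual norm
$\|\cdot\|_*$, there are linear coordinates in which a standard Gaussian vector
$g$ satisfies
\[
\E\|g\|\cdot\E\|g\|_*\leq Cn\log(n+1)\,.
\]
Fix $y\in K$ and $0<\varepsilon\leq2$, and apply this to
$\|\cdot\|=\|\cdot\|_{y,\varepsilon}$. Let $\eta=10^{-4}$ and
$R=C_1n\log(n+1)$, where $C_1$ is a large absolute constant. After rescaling the
coordinates,
\begin{equation}\label{eq:position}
\E\|g\|_*=\eta/2\,,\qquad\E\|g\|\leq\eta^2R\,.
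\end{equation}
The set $\mathcal D=\{\|\xi\|_*\leq1/2\}$ is contained in $\mathcal T$, and
$g\in\mathcal D$ with probability at least $1-\eta$. Split $\mathcal D$ into
finitely many Borel cells of diameter at most $e^{-R}$ for $\|\cdot\|_*$. Let
$\tilde\xi$ be a fixed point of the cell containing $\xi$. Finally, put
$\bar B=\{x\in K:d(x,y)\leq\varepsilon\}$. By Lemma \ref{lem:norm}(i),
$\|x-y\|\leq3$ on $\bar B$.

\subsection*{One scale}

A \emph{draw of degree $D$} is a random element of a finite set whose law depends
on a parameter $x\in K$, each outcome having a probability that is a polynomial
of degree at most $D$ in $x$. Draws can be chained, each being chosen in view of
the previous outcomes. The probability of a sequence of outcomes is a product,
so the degrees add.

\begin{lem}\label{lem:scale}
For every integer $j\geq1$ there is a draw $y'\in\bar B$ of degree at most
$CjR/\varepsilon$ such that, if $x\in\bar B$, then $d(x,y')\leq\varepsilon/2$
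with probability at least $1-0.6^j$.
\end{lem}

\begin{proof}
For $\xi\in\mathcal D$, apply Lemma \ref{lem:wave} to $\tilde\xi$ and
$f(\zeta)=e^{iR\zeta}$, and divide the polynomial by $1+e^{-R}$. The result
$P_\xi$ satisfies $|P_\xi|\leq1$ on $K$ and
\[
|P_\xi(x)-e^{iR\xi\cdot(x-y)}|\leq3(1+R)e^{-R}\leq0.01\qquad(x\in\bar B)\,.
\]
Let $\psi$ be the square root of the density of $g$, and set
\[
\Psi_x(\xi)=\mathbf 1_{\mathcal D}(\xi)\,\psi(\xi)\,P_\xi(x)\,.
\]
This is a polynomial in $x$ with values in $L^2(\R^n)$, of norm at most $1$ for
$x\in K$. Let $\hat\Psi_x$ be its unitary Fourier transform. For every Borel set
$E$, the function $x\mapsto\int_E|\hat\Psi_x|^2$ is a nonnegative polynomial of
degree at most $CR/\varepsilon$. By Plancherel's theorem, these polynomials sum
to at most $1$ on $K$ when $E$ runs over disjoint sets.

Let $x\in\bar B$. Then $\Psi_x$ is within $0.01+\sqrt\eta=0.02$ of
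$\psi(\xi)e^{iR\xi\cdot(x-y)}$ in $L^2$. The squared modulus of the Fourier
transform of the latter is the density of $R(x-y)+g/2$. By
\eqref{eq:position}, this density gives mass at least $1-\eta$ to
\[
E_x=\{z:\|z/R-(x-y)\|\leq\eta\}\,.
\]
Hence $\int_{E_x}|\hat\Psi_x|^2\geq(\sqrt{1-\eta}-0.02)^2\geq0.9$.

Choose a finite $\eta$-net of $\bar B$ for $\|\cdot\|$. Sample $z$ with density
$|\hat\Psi_x|^2$ and return a point $x'$ of the net nearest to $y+z/R$, with a
fixed rule for ties. With the remaining probability, return $y$. This is a draw
of degree at most $CR/\varepsilon$. If $z\in E_x$, then $\|x'-x\|\leq3\eta$. By
Lemma \ref{lem:norm}(iii) and (i), we get $\|x'-x\|_{x,\varepsilon}\leq6\eta$,
and then $d(x,x')\leq\varepsilon/6$.

Make $j$ independent such draws. Let $y'$ be the first drawn point that has more
than half of the draws within distance $\varepsilon/3$, and let $y'=y$ if there
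is none. By Chernoff's bound, more than half of the draws are within
$\varepsilon/6$ of $x$, except with probability at most
$(2\sqrt{0.9\cdot0.1})^j=0.6^j$. In that case such a point exists, and
$d(x,y')\leq\varepsilon/3+\varepsilon/6$.
\end{proof}

\subsection*{All scales}

Let $\varepsilon_i=2^{1-i}$, and fix $I\geq0$ and $y_0\in K$. Note that
$d(x,y_0)\leq\varepsilon_0$. For $i=0,\dots,I-1$, draw $y_{i+1}$ by Lemma
\ref{lem:scale} with $y=y_i$, $\varepsilon=\varepsilon_i$ and $j=5(I-i)$. The
number $R$ is the same at every step. The total degree is at most
\[
\sum_{i<I}C(I-i)\frac R{\varepsilon_i}\leq\frac{C_2R}{\varepsilon_I}
\]
for an absolute constant $C_2$. Let $\pi_z(x)$ be the probability that $y_I=z$.

Say that step $i$ fails if $d(x,y_{i+1})>\varepsilon_{i+1}$. The first failure
occurs at step $i$ with probability at most $0.6^{5(I-i)}\leq8^{-(I-i)}$. Since
$d(y_l,y_{l+1})\leq\varepsilon_l$ always holds, we then have
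$d(x,y_I)\leq3\varepsilon_i$. Therefore
\[
\sum_z\pi_z(x)\,d(x,z)^2\leq\varepsilon_I^2+\sum_{i<I}9\cdot8^{-(I-i)}\varepsilon_i^2\leq10\,\varepsilon_I^2\,.
\]
Take the largest $I$ with $C_2R/\varepsilon_I\leq m$. If there is none, take
$I=0$, for which the degree is zero. In both cases
$\varepsilon_I\leq2C_2R/m$, and the theorem follows. \qed

\section{Proof of Lemma \ref{lem:isolation}}\label{app:isolation}

Keep the Gaussian coordinates and the notation of Appendix \ref{app:jackson},
and write $v=x-y$.

Apply Theorem \ref{thm:jackson} with a degree $CR/\varepsilon$ for which its
right-hand side is at most $(\varepsilon/10)^2$. Let $W$ be the sum of the
$\pi_z$ with $d(z,y)<2\varepsilon$. Then $0\leq W\leq1$ on $K$ and $W\geq0.99$
on $\bar B$. If $\rho=d(x,y)/\varepsilon>2$, then
$W(x)\leq(\rho-2)^{-2}/100$. With Lemma \ref{lem:norm}(i), this gives
\[
W(x)\,\|v\|\leq15\qquad(x\in K)\,.
\]
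For $\xi\in\mathcal D$, let $S_\xi$ be the real part of the polynomial given by
Lemma \ref{lem:wave} for $\tilde\xi$ and $f(\zeta)=\sin(R\zeta)/(R\zeta)$. Let
$w_\xi$ be the corresponding function $w$. Set
\[
A_\xi(x)=R\,(\tilde\xi\cdot v)\,W(x)\,S_\xi(x)\,.
\]
Then $A_\xi(y)=0$, and on $K$
\[
\big|A_\xi(x)-W(x)\,w_\xi(x)\sin(R\,\xi\cdot v)\big|\leq2Re^{-R}\,W(x)\,\|v\|\,.
\]
In particular $|A_\xi|\leq2$ on $K$. The polynomial
\[
r(x)=\tfrac14\,\E\big[\mathbf 1_{\mathcal D}(g)\,A_g(x)^2\big]
\]
has degree at most $CR/\varepsilon$, takes values in $[0,1]$ on $K$, and
vanishes at $y$.

It remains to bound $r$ from below on $\bar B$. Jensen's inequality gives
$\E\|g\|\geq\sqrt{2/\pi}\,\|v\|/|v|_2$. So by \eqref{eq:position}, the centered
Gaussian variable $R\,g\cdot v$ has standard deviation $R|v|_2\geq\|v\|$. Hence
$|\sin(R\,g\cdot v)|\geq c\min(1,\|v\|)$ with probability at least $1/2$. On
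$\bar B$ we have $Ww_\xi\geq1/2$ and $\|v\|\leq3$, and $Re^{-R}$ is as small as
we wish if $C_1$ is large. Thus, with probability at least $1/2-\eta$, we have
both $g\in\mathcal D$ and $|A_g(x)|\geq c\min(1,\|v\|)$. It follows that
\[
r(x)\geq c\min(1,\|v\|^2)\qquad(x\in\bar B)\,.
\]
Lemma \ref{lem:norm}(i) and (ii) bound the right-hand side from below by
$c\rho^\kappa$. \qed

\end{document}
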